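\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\An}{\mathcal{A}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
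\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{assumption*}{Assumption}

\title{Approximate controllability of adiabatic time-dependent Kohn-Sham models
by arbitrarily weak distributed potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal control computations in time-dependent density functional theory rely on adiabatic
Kohn-Sham equations. These equations are nonlinear, and weak resonant pulses can fail to produce
the intended transition in them. It is proved that weak potentials can nevertheless approximate
every state. For $N$ orbitals on a bounded domain in two or three dimensions, with a bounded
confining potential, the Hartree potential and local-density exchange-correlation, any orthonormal
family in $H^1_0$ can be steered arbitrarily close in $H^1$ to any other one, in every sufficiently
large time, by a real potential whose $L^p$ norm stays below any prescribed bound. Here $p<\infty$,
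and $p<9$ if the three-dimensional exchange potential is not truncated. The control is a finite sum
of smooth profiles with scalar amplitudes, and the number of profiles depends on the task. No
spectral, convexity or genericity condition is needed. The transfer can be made below a given energy
level exactly when both states lie in the same connected component of the corresponding sublevel
set. For the three-dimensional Hartree model without exchange-correlation, one point charge of
arbitrarily small magnitude, whose sign and position are switched in time, gives approximate
controllability in $L^2$.
\end{abstract}

\section{Introduction}

Time-dependent density functional theory (TDDFT) \cite{RG84} replaces the Schr\"odinger equation of
$N$ interacting electrons by $N$ one-particle equations coupled through the density, the
time-dependent Kohn-Sham (TDKS) equations. In practice the coupling is almost always adiabatic,
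which means that it depends only on the density at the current time. Castro, Werschnik and Gross
\cite{CWG12} combined such a model with optimal control. Sprengel, Ciaramella and Borz\`i
\cite{SCB18} then studied the resulting optimization problems on a bounded domain, with a penalty on
the size of the control. They discussed minimizers and optimality conditions, and they computed a
pulse that moves two electrons across a double well. Their results leave open which targets can be
approached at all, and how strong a field this takes.

For weak fields there is reason for doubt. The transition frequencies of an adiabatic model change
with its state, so a resonant pulse detunes itself. Failures of Rabi oscillations, of dipole
switching and of long-range charge transfer are documented in \cite{FHTR11,RN11,FERM13}. Moreover,
the exchange energy is concave, so the total energy may have several local minima. One could
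therefore expect a threshold amplitude below which part of the state space is inaccessible, no
matter how long the control acts.

Linear Schr\"odinger equations with discrete spectrum have no such threshold under suitable
non-resonance and coupling conditions \cite{CMSB09,BCCS12}; see also \cite{Ner10,MN15}. For
nonlinear equations with multiplicative control, local results go back to Beauchard and Laurent
\cite{BL10}. Global results are recent. Building on the phase control of Duca and Nersesyan
\cite{DN21}, they were obtained for the logarithmic equation in \cite{BCP25} and for polynomial
nonlinearities on tori in \cite{Ner26a,Ner26b,BDR26}. These theorems need only a fixed finite set of
control profiles and a short time. Their mechanism is to apply very large pulses, which dominate the
nonlinearity. We are not aware of a global result for a nonlinear Schr\"odinger equation in which the
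multiplicative control has a prescribed small amplitude.

In finite dimensions, controllability by small controls follows from a Lie rank condition and
Poincar\'e recurrence, which allows the drift to be reversed \cite{Lob74,Bon81}. The recurrence
theorem does not apply to the TDKS flow in the energy space; see \cite{Li09} for a discussion of
this difficulty. A Galerkin truncation restores recurrence, but its error need not stay small over a
recurrence time.

The present work shows that there is no threshold when the spatial shape of the potential may be
chosen freely. Any state can be steered close to any other one, in the energy norm, by a potential
that is at all times as small as desired in $L^p(\Omega)$. This holds for the model of \cite{SCB18}
with every $p<\infty$. It also holds, inside bounded components of energy sublevel sets, for a
general class of continuously differentiable density functionals. The least possible peak energy of
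the transfer is the mountain-pass level between the two states. For the Hartree model in three
dimensions, a single weak point charge can take the place of the distributed potential, with
accuracy measured in $L^2$. The control time is large and is not estimated. The single fixed profile
used in \cite{SCB18} is not covered, and no bound on a time-integrated cost is claimed.

Three of our ingredients have classical precedents. Lowering a conserved energy by a small control
goes back to Jurdjevic and Quinn \cite{JQ78}. Joining a forward and a backward trajectory near an
equilibrium is the strategy of Dehman, G\'erard and Lebeau \cite{DGL06} for additive controls.
Compensating the Kohn-Sham potential by the external one is familiar in TDDFT, see
\cite{NRvL14}, although a weak control can compensate only small variations of it. The main new step
is a substitute for recurrence: we consider a state of least energy near which mutual reachability
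fails, and we show that no such state exists. We also need a linear result with state constraints
and without any spectral hypothesis, because nothing is known about the spectra of the
self-consistent Hamiltonians that occur.

Section~\ref{sec:model} introduces the model. Section~\ref{sec:form} formulates the control problems
and states the main results. Section~\ref{sec:theory} proves the theorem on distributed potentials,
and Section~\ref{sec:charge} treats the point charge. After a conclusion, an appendix derives the
energy balance.

\section{The TDKS model}\label{sec:model}

Let $\Omega\subset\R^n$, $n\in\{2,3\}$, be bounded, open and connected, and let $N\ge1$. We write
$\|\cdot\|$ and $\scal{\cdot}{\cdot}$ for the norm and scalar product of $L^2$, antilinear in the
first argument, and use the same brackets for the duality between $H^{-1}$ and $H^1_0$. The norm of
$L^r$ is $\|\cdot\|_r$. We set $\HH=H^1_0(\Omega;\C^N)$. The state space is
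\[
 \MM=\{\Psi=(\psi_1,\dots,\psi_N)\in\HH:\ \scal{\psi_j}{\psi_k}=\delta_{jk}\},
\]
with the topology of $\HH$ unless $L^2$ is mentioned. It is a smooth submanifold of finite
codimension. Its tangent space at $\Psi$ consists of the $\Xi\in\HH$ for which the matrix
$(\scal{\psi_j}{\xi_k})_{jk}$ is skew-Hermitian. It is connected, since any two of its points are
related by a unitary map of a finite-dimensional subspace of $H^1_0$.

The density of $\Psi$ is $\rho=\rho_\Psi=\sum_j|\psi_j|^2$. With a real control potential $v$, the
TDKS system reads
\begin{equation}\label{eq:KS}
 i\partial_t\Psi=\bigl(-\nabla^2+V_0+V_{Hxc}(\rho)+v(x,t)\bigr)\Psi,\qquad \Psi(0)=\Psi^0\in\MM .
\end{equation}
The following hypotheses are in force throughout.

\begin{assumption*}\leavevmode
\begin{enumerate}
\item The confining potential satisfies $V_0\in L^\infty(\Omega;\R)$.
\item There are exponents $1<q<\infty$, with $q<3$ if $n=3$, and $q/(q-1)\le p<\infty$, and a
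functional $F\in C^1(L^q(\Omega;\R))$ such that $V_{Hxc}=F'$ is continuous from $L^q$ to $L^p$.
\end{enumerate}
\end{assumption*}

The embedding $\HH\subset L^{2q}$ is compact. Hence, on bounded subsets of $\HH$, the map
$\Psi\mapsto\rho_\Psi\in L^q$ is continuous for the $L^2$ topology. The energy
\begin{equation}\label{eq:E}
 E(\Psi)=\|\nabla\Psi\|^2+\int_\Omega V_0\,\rho_\Psi\dd x+F(\rho_\Psi)
\end{equation}
is therefore weakly lower semicontinuous, and it is of class $C^1$ on $\HH$. Sets such as $\{E<c\}$
are understood as subsets of $\MM$. A \emph{solution} of \eqref{eq:KS} is a function
$\Psi\in L^\infty(0,T;\HH)\cap W^{1,\infty}(0,T;\HH^*)$ that satisfies the equation almost everywhere
in time. It is continuous in $L^2$, weakly continuous in $\HH$, and takes its values in $\MM$.

Our main example is the adiabatic local density approximation (LDA),
\begin{equation}\label{eq:LDA}
 V_{Hxc}(\rho)=V_H(\rho)+V_{xc}(\rho(x)),\qquad
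 V_H(\rho)(x)=\int_\Omega\frac{\rho(y)}{|x-y|}\dd y,
\end{equation}
where $V_{xc}$ is continuous on $[0,\infty)$ and $|V_{xc}(\rho)|\le C(1+\rho^{1/n})$. We call the
model \emph{truncated} if, in addition, $V_{xc}$ is bounded and $z\mapsto V_{xc}(|z|^2)z$ is globally
Lipschitz on $\C^N$. This is the setting of \cite{SCB18}, where the exchange potential is cut off at
very high densities.

\begin{lemma}\label{lem:LDA}
The model \eqref{eq:LDA} satisfies the Assumption for every $p\in[2,\infty)$ if $n=2$ or if it is
truncated, and for every $p\in[2,9)$ otherwise. All sublevel sets of its energy are bounded in $\HH$.
In the truncated case, \eqref{eq:KS} has at most one solution for each bounded $v$.
\end{lemma}

\begin{proof}
Extend $V_{xc}$ evenly to $\R$ and put
$F(\rho)=\frac12\int\rho V_H(\rho)\dd x+\int\!\int_0^{\rho(x)}V_{xc}(s)\dd s\dd x$. Take $q>2$, with
$q<3$ if $n=3$. Then $V_H$ is bounded from $L^q$ to $L^\infty$. The superposition operator $V_{xc}$
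is continuous from $L^q$ to $L^p$ for $p\le nq$, and for all $p<\infty$ if $V_{xc}$ is bounded. This
gives the first claim. The Gagliardo-Nirenberg inequality yields
$\int\rho^{1+1/n}\le C\|\nabla\Psi\|$ on $\MM$, so $E\ge\|\nabla\Psi\|^2-C\|\nabla\Psi\|-C$.

Let $\Xi=\Psi-\Phi$ be the difference of two solutions of the truncated model. The
Hardy-Littlewood-Sobolev and H\"older inequalities give
\[
 |\scal{\Xi}{V_H(\rho_\Psi-\rho_\Phi)\Phi}|
 \le C\|\rho_\Psi-\rho_\Phi\|_{4/3}\,\bigl\||\Phi||\Xi|\bigr\|_{4/3}
 \le C(\|\Psi\|_4+\|\Phi\|_4)\|\Phi\|_4\|\Xi\|^2 .
\]
With the Lipschitz condition we obtain $\frac{\mathrm d}{\mathrm dt}\|\Xi\|^2\le C\|\Xi\|^2$, and
$\Xi=0$.
\end{proof}

The Assumption also admits nonlocal functionals, as well as the cubic Schr\"odinger equation, for
which $F=\pm\frac12\int\rho^2$ and $p=q\ge2$.

States that are close only in $L^2$ can be joined almost without raising the energy.

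\begin{lemma}\label{lem:segment}
Let $\Psi\in\MM$ and $R,\gamma>0$. There is $r>0$ such that every $\Phi\in\MM$ with
$\|\Phi\|_\HH\le R$ and $\|\Phi-\Psi\|<r$ is joined to $\Psi$ by a continuous path
$(\Gamma_\theta)_{0\le\theta\le1}$ in $\MM$ with
\[
 \|\Gamma_\theta-\Psi\|<\gamma,\qquad E(\Gamma_\theta)\le\max\{E(\Psi),E(\Phi)\}+\gamma .
\]
\end{lemma}

\begin{proof}
Let $\Psi_\theta=(1-\theta)\Psi+\theta\Phi$. Its Gram matrix $G_\theta$ differs from the identity by
$O(r)$. Thus $\Gamma_\theta=\Psi_\theta G_\theta^{-1/2}$ lies in $\MM$, and
$\|\Gamma_\theta-\Psi_\theta\|_\HH=O(r)$. The first term in \eqref{eq:E} is convex. The other two
terms, evaluated at $\Phi$ or at $\Gamma_\theta$, tend uniformly to their values at $\Psi$ as
$r\to0$.
\end{proof}

Most of the analysis is carried out for smoother functionals. Let $\CC$ be the closure of
$C_c^\infty(\R^n;\R)$ in the norm of bounded $C^2$ functions. Its elements act as bounded
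multipliers on $\HH$.

\begin{definition}
A functional $F\in C^1(L^1(\Omega;\R))$ is called regular if $F'(\rho)$ is the restriction to
$\Omega$ of $V_{Hxc}(\rho)$, where $V_{Hxc}:L^1\to\CC$ is globally Lipschitz.
\end{definition}

For $g\in\CC$ we define
\[
 I(\Psi,g)=2\sum_{j=1}^N\int_\Omega\Im(\overline{\psi_j}\,\nabla\psi_j)\cdot\nabla g\dd x .
\]
One integration by parts shows that
\begin{equation}\label{eq:Ilip}
 |I(\Psi,g)-I(\Phi,g)|\le C\|g\|_\CC\,(\|\Psi\|_\HH+\|\Phi\|_\HH)\,\|\Psi-\Phi\| .
\end{equation}
The next lemma collects standard facts. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:wp}
Let $F$ be regular and let $v$ be piecewise continuous with values in $\CC$. Then \eqref{eq:KS} has a
unique solution, forward and backward in time, and this solution is continuous in $\HH$. On bounded
time intervals it depends continuously on $(\Psi^0,v)\in\MM\times L^1_t(\CC)$. Two solutions with the
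same control satisfy $\|\Psi(t)-\Phi(t)\|\le e^{C|t|}\|\Psi(0)-\Phi(0)\|$. Furthermore,
\begin{equation}\label{eq:balance}
 \frac{\mathrm d}{\mathrm dt}\int_\Omega g\rho\dd x=I(\Psi,g)\quad(g\in\CC),\qquad
 \frac{\mathrm d}{\mathrm dt}E(\Psi)=-I(\Psi,v(t)).
\end{equation}
\end{lemma}

\section{Formulation of TDKS controllability problems}\label{sec:form}

The control in \cite{SCB18} is one spatial profile multiplied by a scalar amplitude. We allow finite
sums of such terms and bound their total strength. For $T,\delta>0$, let $\UU(T,\delta)$ be the set
of potentials
\begin{equation}\label{eq:U}
 v(x,t)=\sum_{k=1}^m u_k(t)W_k(x),\qquad \sup_{0\le t\le T}\|v(\cdot,t)\|_{L^p(\Omega)}\le\delta,
\end{equation}
where $m$ is arbitrary, $W_k\in C_c^\infty(\R^n;\R)$, and the $u_k$ are real Lipschitz functions. In
particular, $u_k\in H^1(0,T;\R)$. Our main result is the following.

\begin{theorem}\label{thm:main}
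Let the Assumption hold, and let $Z$ be a connected component of $\{E<c\}$ that is bounded in $\HH$.
Let $\Psi^0,\Psi^1\in Z$ and $\delta,\eps>0$. There is $T_0$ such that, for every $T\ge T_0$, there
are a control $v\in\UU(T,\delta)$ and a solution $\Psi$ of \eqref{eq:KS} with
\[
 \|\Psi(T)-\Psi^1\|_\HH<\eps,\qquad \sup_{0\le t\le T}E(\Psi(t))<c .
\]
\end{theorem}

\begin{remark}
The condition that $\Psi^0$ and $\Psi^1$ belong to the same component is necessary. Indeed, along a
solution with $\sup_tE(\Psi(t))<c$, the component of $\{E<c\}$ containing $\Psi(t)$ is locally
constant in $t$ by Lemma~\ref{lem:segment}, and components are open. Thus strong controls cannot make
the transfer at a lower peak energy than weak ones.
\end{remark}

For the LDA the result is global. We state it together with its consequence for the charge transfer
objective of \cite{SCB18}, which for the controls \eqref{eq:U} takes the form
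\[
 J(\Psi,v)=\frac\eta2\int_\Omega\chi_A(x)\rho(x,T)\dd x+\frac\nu2\|v\|^2_{H^1(0,T;L^2(\Omega))},
 \qquad \eta,\nu>0 .
\]
Let $J^*(T,\delta,\nu)$ be the infimum of $J$ over all $v\in\UU(T,\delta)$ and all corresponding
solutions $\Psi$.

\begin{corollary}\label{cor}
Consider the model \eqref{eq:LDA}, with $p$ as in Lemma~\ref{lem:LDA}. Let $\Psi^0\in\MM$ and
$\delta>0$.
\begin{enumerate}
\item For all $\Psi^1\in\MM$, $\eps>0$ and all sufficiently large $T$, some $v\in\UU(T,\delta)$ has a
solution with $\|\Psi(T)-\Psi^1\|_\HH<\eps$.
\item If $A$ is measurable and $\Omega\setminus A$ contains a ball, then
$\lim_{T\to\infty}\lim_{\nu\to0}J^*(T,\delta,\nu)=0$.
\item There is a potential on $\Omega\times[0,\infty)$, piecewise in time of the form \eqref{eq:U},
with $\|v(t)\|_p\to0$ as $t\to\infty$, that has a solution whose orbit is dense in $\MM$.
\end{enumerate}
In the truncated case these solutions are the unique ones for their controls.
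\end{corollary}

\begin{proof}
Join $\Psi^0$ and $\Psi^1$ by a path in $\MM$ and take $c$ above the maximal energy on the path. Then
Lemma~\ref{lem:LDA} and Theorem~\ref{thm:main} give the first claim. For the second, choose $\Psi^1$
supported in the ball. For the third, visit a dense sequence of targets one after the other, with
tolerances and amplitude bounds that tend to zero.
\end{proof}

The profiles in Theorem~\ref{thm:main} depend on the task. For the Hartree interaction, one fixed
actuator suffices.

\begin{theorem}\label{thm:charge}
Let $n=3$ and $V_{Hxc}=V_H$, and let $\Omega'$ be a bounded open neighbourhood of
$\overline\Omega$. Let $\Psi^0,\Psi^1\in\MM$ and $\delta,\eps>0$. For every sufficiently large $T$
there are piecewise constant functions $u:[0,T]\to\{-\delta,\delta\}$ and $a:[0,T]\to\Omega'$ such
that the solution of \eqref{eq:KS} with
\[
 v(x,t)=\frac{u(t)}{|x-a(t)|}
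\]
satisfies $\|\Psi(T)-\Psi^1\|<\eps$.
\end{theorem}

\section{Theoretical analysis of TDKS controllability problems}\label{sec:theory}

We first treat regular functionals, for which the control can even be taken small in $C^2$.

\begin{theorem}\label{thm:regular}
Let $F$ be regular, let $\Psi^0,\Psi^1$ lie in the same connected component of $\{E<c\}$, and let
$\delta,\eps>0$. There is $T_0$ such that, for every $T\ge T_0$, there is a piecewise continuous
$v:[0,T]\to\CC$ with $\|v(t)\|_\CC\le\delta$ whose solution stays in $\{E<c\}$ and satisfies
$\|\Psi(T)-\Psi^1\|_\HH<\eps$.
\end{theorem}

The proof needs a linear result, which is established in Section~\ref{sec:linear}. It is completed in
Section~\ref{sec:descent}. Theorem~\ref{thm:main} is deduced in Section~\ref{sec:general}.

\subsection{The linear equation with a state constraint}\label{sec:linear}

In this subsection, $H=-\nabla^2+U$ is the Dirichlet Hamiltonian with an arbitrary
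$U\in L^\infty(\Omega;\R)$. Operators act on $\Psi$ componentwise. We use on $\HH$ the equivalent norm
$\|\Psi\|_H^2=\scal{(H+\|U\|_\infty+1)\Psi}{\Psi}$, for which $e^{-iHt}$ is isometric. Since $H$ has
compact resolvent, $t\mapsto e^{-iHt}\Psi$ is almost periodic in $\HH$. Hence orbits are precompact,
and finitely many of them return simultaneously close to their starting points at arbitrarily large
positive and negative times.

Let $\g$ be the real Lie algebra generated by the operators
\[
 B_{w,t}=-i\,e^{iHt}\,w\,e^{-iHt},\qquad w\in C_c^\infty(\Omega;\R),\quad t\ge0 .
\]
Its elements are bounded on $H^1_0$, and bounded and skew-adjoint on $L^2$. It is invariant under
$B\mapsto e^{iHt}Be^{-iHt}$ for $t\ge0$.

\begin{lemma}\label{lem:trace}
If $Y$ is a trace class operator on $L^2(\Omega;\C)$ and $\Tr(BY)=0$ for all $B\in\g$, then $Y=0$.
\end{lemma}

\begin{proof}
The operators $Y$ with this property form a closed complex subspace $\An$ of the trace class. It is
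invariant under $Y\mapsto e^{-iHt}Ye^{iHt}$ for $t\ge0$. It is also invariant under
$Y\mapsto[w,Y]$ for $w\in C_c^\infty(\Omega)$, because $\Tr(B[w,Y])=\Tr([B,w]Y)$. Every
$f\in L^\infty$ is an almost everywhere limit of a bounded sequence of such $w$, and then
$[w,Y]\to[f,Y]$ in trace norm. So $[f,\An]\subset\An$ for all $f\in L^\infty$. Let $f,g\in L^\infty$
vanish outside disjoint sets $A_1$ and $A_2$, respectively. The identities
\[
 [f,[g,Y]]=-(fYg+gYf),\qquad [\chi_{A_1},\,fYg+gYf]=fYg-gYf
\]
show that
\begin{equation}\label{eq:module}
 fYg\in\An\qquad\text{for all }Y\in\An .
\end{equation}

Suppose that $0\ne Y\in\An$. We first find an operator of rank one in $\An$. By the singular value
decomposition, $Y$ has a kernel $\sum_k\alpha_k(x)\beta_k(y)$ with
$\alpha,\beta\in L^2(\Omega;\ell^2)$. As this kernel is not zero, the essential ranges of $\alpha$ and
$\beta$ contain vectors $\alpha^0$ and $\beta^0$ with $\kappa=\sum_k\alpha^0_k\beta^0_k\ne0$. Given
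$r>0$, choose disjoint sets $A_1,A_2$ of positive measure such that $|\alpha-\alpha^0|\le r$ on $A_1$
and $|\beta-\beta^0|\le r$ on $A_2$. On the space $\mathcal T$ of trace class operators $X$ with
$X=\chi_{A_1}X\chi_{A_2}$, define
\[
 S(X)=\sum_k(\chi_{A_1}\alpha_k)\,X\,(\chi_{A_2}\beta_k).
\]
For $a,b\in L^\infty(\Omega;\ell^2)$ we have
$\sum_k\|a_kXb_k\|_{\Tr}\le\|a\|_\infty\|b\|_\infty\|X\|_{\Tr}$. For $X$ of rank one this is the
Cauchy-Schwarz inequality, and the general case follows by summation. Consequently
\[
 \|S-\kappa\|\le r\,(|\alpha^0|+|\beta^0|+r)<|\kappa|
\]
if $r$ is small. By \eqref{eq:module}, $S$ preserves $\An\cap\mathcal T$. By the Neumann series, so
does $S^{-1}$. Now $S$ maps the operator $X_0$ with kernel $\chi_{A_1}(x)\chi_{A_2}(y)$ to
$\chi_{A_1}Y\chi_{A_2}\in\An$. Therefore $X_0\in\An$.

For $\Im z\le0$, put $f_z=e^{-iHz}\chi_{A_1}$ and $g_z=e^{-iHz}\chi_{A_2}$. The equation
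$\Tr(B_{w,t}X_0)=0$ says that $\int wf_t\overline{g_t}\dd x=0$. Since $w$ is arbitrary,
$f_t\overline{g_t}=0$, and hence also $f_tg_t=0$, for all $t\ge0$. The map
$z\mapsto f_zg_z\in L^1(\Omega)$ is holomorphic in the lower half-plane and continuous up to the real
axis. By the reflection principle it vanishes identically. At $z=-i$ we get
$(e^{-H}\chi_{A_1})(e^{-H}\chi_{A_2})=0$. However,
$e^{-H}\chi_{A_k}\ge e^{-\|U\|_\infty}e^{\nabla^2}\chi_{A_k}>0$ almost everywhere, because the
Dirichlet heat kernel of a connected open set is strictly positive. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:rank}
For every $\Phi\in\MM$, the space $\{B\Phi:B\in\g\}$ is dense in $T_\Phi\MM$ for the norm of $\HH$.
\end{lemma}

\begin{proof}
Let $\Lambda=(\lambda_j)\in H^{-1}(\Omega;\C^N)$ satisfy $\Re\scal{\Lambda}{B\Phi}=0$ for all
$B\in\g$. By the Hahn-Banach theorem, it suffices to show that $\Re\scal{\Lambda}{\cdot}$ vanishes on
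$T_\Phi\MM$. Define $D:H^1_0\to H^{-1}$ by
\[
 D\xi=\sum_j\bigl(\phi_j\scal{\lambda_j}{\xi}-\lambda_j\scal{\phi_j}{\xi}\bigr).
\]
Let $P_\mu$ be the eigenprojection of $H$ at $\mu$, with $P_\mu=0$ if $\mu$ is not an eigenvalue. For
$\omega\in\R$, the Cauchy-Schwarz inequality gives
\[
 \sum_\mu\|P_{\mu\pm\omega}\phi_j\|\,\|P_\mu\lambda_j\|
 \le C_\omega\|\phi_j\|_{H^1}\|\lambda_j\|_{H^{-1}} .
\]
So the series $D_\omega=\sum_\mu P_{\mu+\omega}DP_\mu$ converges absolutely in trace norm.

Let $\Phi^l,\Lambda^l$ be the spectral truncations of $\Phi,\Lambda$ to eigenvalues at most $l$, and
let $D^l_\omega$ be formed from them. For $B\in\g$, skew-adjointness yields the finite expansion
\[
 2\Re\scal{\Lambda^l}{e^{iHt}Be^{-iHt}\Phi^l}=\sum_\omega e^{-i\omega t}\Tr(BD^l_\omega).
\]
As $l\to\infty$, the left side tends to $2\Re\scal{\Lambda}{e^{iHt}Be^{-iHt}\Phi}=0$, uniformly for
$t\ge0$. Each coefficient on the right is bounded by the supremum of the left side over $t\ge0$, and
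$D^l_\omega\to D_\omega$ in trace norm. Thus $\Tr(BD_\omega)=0$. By Lemma~\ref{lem:trace},
$D_\omega=0$ for every $\omega$, and so $D=0$.

The equations $D\phi_k=0$ read $\lambda_k=\sum_j\phi_jM_{jk}$ with $M_{jk}=\scal{\lambda_j}{\phi_k}$.
Taking scalar products with the $\phi_j$ shows that $M$ is Hermitian. Hence
$\Re\scal{\Lambda}{\Xi}=0$ whenever $(\scal{\phi_j}{\xi_k})_{jk}$ is skew-Hermitian.
\end{proof}

We now use the invariance theorem of Nagumo in its Banach space form \cite{Mar73}. Let $\RR$ be a
locally closed subset of a Banach space and let $B$ be a bounded linear operator. If
$\dist(\Phi+sB\Phi,\RR)=o(s)$ as $s\downarrow0$ for every $\Phi\in\RR$, then for every $\Phi\in\RR$ one
has $e^{sB}\Phi\in\RR$ for all sufficiently small $s\ge0$.

\begin{lemma}\label{lem:linear}
Let $\OO\subset\MM$ be open and invariant under the group $e^{-iHt}$. Let $\Phi^0,\Phi^1$ lie in the
same connected component of $\OO$, and let $\delta,\eps>0$. There is a piecewise constant
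$w:[0,\infty)\to C_c^\infty(\Omega;\R)$, with $\|w(t)\|_\CC\le\delta$ and $w(t)=0$ for large $t$, such
that the solution of
\[
 i\partial_t\Psi=(H+w(t))\Psi,\qquad\Psi(0)=\Phi^0,
\]
stays in $\OO$ and satisfies $\|\Psi(t)-e^{-iHt}\Phi^1\|_H<\eps$ for all large $t$.
\end{lemma}

\begin{proof}
Fix $\delta$. For points of $\OO$, write $\Phi^0\leadsto\Phi^1$ if the conclusion holds for every
$\eps$. We shall use the following observation. A control that works for $\Phi^0$ with accuracy $\eps$
works with accuracy $2\eps$ for all initial states in a neighbourhood of $\Phi^0$. This follows from
continuous dependence until the control is switched off, and from isometry and the invariance of
$\OO$ afterwards.

\emph{Step 1: transitivity.} Let $\Phi\leadsto\Phi'\leadsto\Phi''$. Choose a control for the second
transfer that works with accuracy $2\eps$ on a ball of radius $2r$ about $\Phi'$. Perform the first
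transfer with accuracy $r$. Then start the second control at a large time $\tau$ such that
$\|e^{-iH\tau}\Phi'-\Phi'\|_H<r$ and $\|e^{-iH\tau}\Phi''-\Phi''\|_H<\eps$. The total accuracy is
$3\eps$. So $\Phi\leadsto\Phi''$.

The set $\RR=\{\Phi\in\OO:\Phi^0\leadsto\Phi\}$ contains $\Phi^0$ and is closed in $\OO$. It remains to
prove that it is open.

\emph{Step 2: invariance under $\g$.} Consider the operators $B\in\g$ such that
$\dist(\Phi\pm sB\Phi,\RR)=o(s)$ as $s\downarrow0$, for all $\Phi\in\RR$ and both signs. For such $B$,
the invariance theorem and the closedness of $\RR$ in $\OO$ show that the curve $e^{sB}\Phi$,
$\Phi\in\RR$, stays in $\RR$ as long as it stays in $\OO$, in both directions of $s$. The expansions
\[
 e^{sA}e^{sB}=1+s(A+B)+O(s^2),\qquad
 e^{\sqrt sA}e^{\sqrt sB}e^{-\sqrt sA}e^{-\sqrt sB}=1+s[A,B]+O(s^{3/2})
\]
then imply that these operators form a Lie algebra.

It contains the generators. Indeed, let $\Phi\in\RR$ and $\|w\|_\CC\le\delta$, and apply the control
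$\pm w$ during $[t,t+s]$ only. For small $s$ the solution stays in $\OO$. By Step 1 and Duhamel's
formula,
\[
 \RR\ni e^{iH(t+s)}e^{-i(H\pm w)s}e^{-iHt}\Phi=\Phi\pm sB_{w,t}\Phi+o(s)\quad\text{in }\HH .
\]
Therefore $e^{sB}\Phi\in\RR$ for all $B\in\g$, $\Phi\in\RR$ and sufficiently small $|s|$.

\emph{Step 3: openness.} Let $\Phi\in\RR$. Let $\Phi'\in\MM$ have distance $r>0$ from $\Phi$, with $r$
so small that the closed ball $\mathcal B\subset\MM$ of radius $3r$ about $\Phi$ lies in $\OO$. Ekeland's
principle \cite{Eke74} on the complete metric space $\RR\cap\mathcal B$ provides a point $\Xi^*$ of this
set with $\|\Xi^*-\Phi'\|_H\le r$ and
\begin{equation}\label{eq:ekeland}
 \|\Xi-\Phi'\|_H\ge\|\Xi^*-\Phi'\|_H-\tfrac12\|\Xi-\Xi^*\|_H
 \qquad\text{for all }\Xi\in\RR\cap\mathcal B .
\end{equation}
Note that $\Xi^*$ is interior to $\mathcal B$. Suppose that $d=\Phi'-\Xi^*\ne0$. Since $\Phi'$ and
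$\Xi^*$ are orthonormal families, the Hermitian part of $(\scal{\xi^*_j}{d_k})_{jk}$ is
$-\frac12(\scal{d_j}{d_k})_{jk}$. So $d$ has distance $O(\|d\|_H^2)$ from $T_{\Xi^*}\MM$. For small $r$,
Lemma~\ref{lem:rank} gives $B\in\g$ with $\|B\Xi^*-d\|_H\le\frac1{10}\|d\|_H$. Insert
$\Xi=e^{sB}\Xi^*$ in \eqref{eq:ekeland}. As $s\downarrow0$, the left side is at most
$(1-\frac9{10}s)\|d\|_H+o(s)$ and the right side is at least $(1-\frac{11}{20}s)\|d\|_H+o(s)$. This
is impossible. Hence $\Phi'=\Xi^*\in\RR$.
\end{proof}

\subsection{A substitute for recurrence}\label{sec:descent}

In this subsection $F$ is regular, and we fix $\delta>0$ and levels $c_1<c$. A trajectory is
\emph{admissible} if its control is piecewise continuous with $\|v(t)\|_\CC\le\delta$ and if it stays
in $\{E<c\}$. For points of $\{E<c\}$, we write $\Psi\to\Phi$ if admissible trajectories starting
exactly at $\Psi$ come arbitrarily close to $\Phi$ in $\HH$. This relation is transitive by
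Lemma~\ref{lem:wp}. We write $\Psi\sim\Phi$ if $\Psi\to\Phi$ and $\Phi\to\Psi$.

Since $F$ is bounded on bounded subsets of $L^1$, the set
\[
 K=\{E\le c_1\}
\]
is bounded in $\HH$. It is compact in $L^2$, and $E$ is lower semicontinuous on $K$ for this topology.

\begin{definition}
A state $\Psi\in K$ is good if $\Phi\sim\Psi$ for all $\Phi\in K$ that are sufficiently close to
$\Psi$ in $L^2$. A state $\Psi\in\MM$ is frozen if the uncontrolled solution through $\Psi$ has the
same density at all times $t\in\R$.
\end{definition}

Every critical point $\Psi$ of $E$ on $\MM$ is frozen. Indeed, with
$H=-\nabla^2+V_0+V_{Hxc}(\rho_\Psi)$ it satisfies $H\Psi=\Psi M$ for a Hermitian matrix $M$. Then
$e^{-iHt}\Psi=\Psi e^{-iMt}$ has constant density and solves \eqref{eq:KS} with $v=0$. We shall not
need to classify the frozen states.

\begin{lemma}\label{lem:frozen}
Every frozen state $\Psi^*\in K$ is good.
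\end{lemma}

\begin{proof}
Let $\rho^*$ be the density of $\Psi^*$, and let $H=-\nabla^2+V_0+V_{Hxc}(\rho^*)$. The uncontrolled
solution is $e^{-iHt}\Psi^*$, and every point of this orbit has density $\rho^*$. The two functions
\[
 d(\Psi)=\inf_{t\in\R}\|\Psi-e^{-iHt}\Psi^*\|,\qquad
 Q(\Psi)=\scal{H\Psi}{\Psi}+F(\rho^*)-\int_\Omega V_{Hxc}(\rho^*)\rho^*\dd x
\]
are continuous on $\MM$ and invariant under $e^{-iHt}$. We have
$\|\rho_\Psi-\rho^*\|_1\le2\sqrt N\,d(\Psi)$ and $|E(\Psi)-Q(\Psi)|\le C\|\rho_\Psi-\rho^*\|_1^2$. Put
$\gamma=(c-c_1)/4$, and choose $r\in(0,\gamma)$ so small that $d(\Psi)<r$ implies
\[
 \|V_{Hxc}(\rho_\Psi)-V_{Hxc}(\rho^*)\|_\CC\le\delta/2,\qquad|E(\Psi)-Q(\Psi)|\le\gamma .
\]
The set
\begin{equation}\label{eq:O}
 \OO=\{\Psi\in\MM:\ d(\Psi)<r,\ Q(\Psi)<c_1+3\gamma\}
\end{equation}
is open, invariant under $e^{-iHt}$, and contained in $\{E<c\}$. A solution of
$i\partial_t\Psi=(H+w)\Psi$ also solves \eqref{eq:KS}, with the control
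\[
 v=w+V_{Hxc}(\rho^*)-V_{Hxc}(\rho_\Psi).
\]
If it stays in $\OO$ and $\|w(t)\|_\CC\le\delta/2$, it is therefore admissible.

Let $\Phi\in K$ be close enough to $\Psi^*$ in $L^2$. Lemma~\ref{lem:segment} joins the two states by
a path on which $d<r$ and $E\le c_1+\gamma$. This path lies in $\OO$. We apply
Lemma~\ref{lem:linear}, with the bound $\delta/2$, in both directions. In each case we stop at a large
time at which the orbit of the target has returned close to the target. This gives
$\Phi\sim\Psi^*$.
\end{proof}

From any other state the energy can be lowered in both directions of time, and the two resulting
states are connected at the lower level.

\begin{lemma}\label{lem:cool}
Let $\Psi^*\in\MM$ not be frozen, and let $\rho^*$ and $e$ be its density and energy. There are times
$\tau_-<0<\tau_+$ and time-independent potentials $g_\pm$, arbitrarily small in $\CC$, with the
following properties. Let $\Psi_\pm$ be the value at time $\tau_\pm$ of the solution with control
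$g_\pm$ that equals $\Psi^*$ at time $0$. Then
\begin{equation}\label{eq:cool}
 e-E(\Psi_\pm)=\int_\Omega g_\pm\,(\rho_{\Psi_\pm}-\rho^*)\dd x>0,
\end{equation}
and $\Psi_-$ and $\Psi_+$ are joined by a continuous path in $\{E<e\}$.
\end{lemma}

\begin{proof}
Let $\Theta_t$ be the uncontrolled flow, and let $\rho(t)$ be the density of $\Theta_t\Psi^*$. Suppose
that $\rho(t)=\rho^*$ for all $t\ge0$, or for all $t\le0$. On that half-line,
$\Theta_t\Psi^*=e^{-iHt}\Psi^*$ with $H=-\nabla^2+V_0+V_{Hxc}(\rho^*)$. By almost periodicity,
$e^{-iHt}\Psi^*$ then has density $\rho^*$ for all $t\in\R$. So it is the uncontrolled solution on
$\R$, and $\Psi^*$ is frozen. This is excluded.

Hence there are $\tau_-<0<\tau_+$ and $h_\pm\in C_c^\infty(\Omega;\R)$ with
$\int h_\pm(\rho(\tau_\pm)-\rho^*)\dd x>0$. We take $g_\pm=sh_\pm$ with $s>0$. The identity in
\eqref{eq:cool} follows from \eqref{eq:balance}. The inequality holds for small $s$, because
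$\Psi_\pm$ converges to $\Theta_{\tau_\pm}\Psi^*$ in $\HH$ as $s\downarrow0$.

The state $\Psi^*$ is not a critical point of $E$. By the inverse function theorem, $E$ is one of the
coordinates of a $C^1$ chart of $\MM$ at $\Psi^*$. So $\Psi^*$ has a neighbourhood $\mathcal N$ such
that $\mathcal N\cap\{E<e\}$ is path connected. The flow $\Theta_t$ conserves $E$. For small $s$, both
states $\Theta_{-\tau_\pm}\Psi_\pm$ therefore lie in $\mathcal N\cap\{E<e\}$. They are joined to
$\Psi_\pm$ by arcs of the flow, which lie in $\{E<e\}$ as well.
\end{proof}

\begin{lemma}\label{lem:good}
Every state in $K$ is good.
\end{lemma}

\begin{proof}
The good states form a subset of $K$ that is relatively open for the $L^2$ topology. Suppose that its
complement is not empty. The complement is compact in $L^2$, so it contains a state $\Psi^*$ of least
energy $e\le c_1$. All states in $\{E<e\}$ are then good. By Lemma~\ref{lem:frozen}, $\Psi^*$ is not
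frozen.

We apply Lemma~\ref{lem:cool} with $\|g_\pm\|_\CC\le\delta$ and $2N\|g_\pm\|_\infty<c-c_1$. The path
from $\Psi_-$ to $\Psi_+$ consists of good states, so the equivalence class is locally constant along
it. Thus
\begin{equation}\label{eq:pm}
 \Psi_-\sim\Psi_+ .
\end{equation}

Now let $\Phi\in K$ be close to $\Psi^*$ in $L^2$. Let $\Phi^\pm(t)$ be the solutions with controls
$g_\pm$ that equal $\Phi$ at time $0$, and put $\Phi_\pm=\Phi^\pm(\tau_\pm)$. By \eqref{eq:balance},
\[
 E(\Phi^\pm(t))=E(\Phi)-\int_\Omega g_\pm\,(\rho_{\Phi^\pm(t)}-\rho_\Phi)\dd x
 \le c_1+2N\|g_\pm\|_\infty<c .
\]
So both trajectories are admissible, and $\Phi_-\to\Phi\to\Phi_+$. By Lemma~\ref{lem:wp}, $\Phi_\pm$
is close to $\Psi_\pm$ in $L^2$. In view of \eqref{eq:cool}, the last integral is positive at
$t=\tau_\pm$, and hence $\Phi_\pm\in K$. Since $\Psi_\pm$ is good, we obtain $\Phi_\pm\sim\Psi_\pm$.
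Together with \eqref{eq:pm}, this closes the loop
\[
 \Psi_+\to\Psi_-\to\Phi_-\to\Phi\to\Phi_+\to\Psi_+ .
\]
Every $\Phi\in K$ near $\Psi^*$, including $\Psi^*$ itself, is thus equivalent to $\Psi_+$. So
$\Psi^*$ is good, which is a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:regular}]
Join $\Psi^0$ and $\Psi^1$ by a path in $\{E<c\}$, and choose $c_1<c$ such that the path lies in $K$.
By Lemma~\ref{lem:good}, $\Psi^0\sim\Psi^1$. It remains to adjust the duration.

The equivalence classes in $K$ are open for the $L^2$ topology, and hence also closed. So $E$ attains
its minimum over the class of $\Psi^0$ in $K$ at some state $\Psi^*$. Any nearby state of lower energy
would lie in $K$ and in the same class. Thus $\Psi^*$ is a local minimizer of $E$ on $\MM$, and it is
frozen. Let $H$ and $\OO$ be as in the proof of Lemma~\ref{lem:frozen}.

Since $\Psi^*\to\Psi^1$, there are $r'>0$ and a control of some duration $T_2$ that steers every state
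within distance $3r'$ of $\Psi^*$ admissibly into the $\eps$-neighbourhood of $\Psi^1$. Distances to
the orbit of $\Psi^*$ are measured here in $\|\cdot\|_H$. Choose finitely many points $\Phi^k$ on this
orbit that are $r'$-dense in it. They lie in the component of $\OO$ that contains $\Psi^*$. We use
Lemma~\ref{lem:linear} and the observation at the start of its proof. They provide a time $T_*$ and a
neighbourhood $\mathcal N$ of $\Psi^*$ with the following property. For every $k$, each state in
$\mathcal N$ has an admissible trajectory that is within $2r'$ of $e^{-iHt}\Phi^k$ for all $t\ge T_*$.

Steer $\Psi^0$ admissibly into $\mathcal N$, in some time $T_1$, and set $T_0=T_1+T_*+T_2$. Given
$T\ge T_0$, let $t=T-T_1-T_2$, and pick $k$ with $\|\Phi^k-e^{iHt}\Psi^*\|_H<r'$. After following the
corresponding trajectory for the time $t$, the state is within $3r'$ of $\Psi^*$. The control of
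duration $T_2$ completes the transfer.
\end{proof}

\subsection{General adiabatic functionals}\label{sec:general}

The energy bound in Theorem~\ref{thm:regular} confines the density to a compact set. On such a set,
a general functional differs little from a regular one, and the control can absorb the difference.

\begin{lemma}\label{lem:approx}
Let $F$ satisfy the Assumption, and let $\DD\subset L^q$ be compact. There are regular functionals
$F_l$, each of the form $f(\int g_1\rho,\dots,\int g_m\rho)$ with $g_k\in C_c^\infty(\Omega;\R)$ and
$f\in C_c^\infty(\R^m;\R)$, such that
\[
 \sup_{\rho\in\DD}\bigl(|F_l(\rho)-F(\rho)|+\|F_l'(\rho)-F'(\rho)\|_p\bigr)\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Consider the cubes of a grid of mesh $h$ whose closures lie in $\Omega$. In the $k$th cube choose a
smooth, compactly supported $g_k$ with $0\le g_k\le1$ that equals $1$ outside a fraction $h$ of the
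cube. The operator
\[
 \Pi_h\rho=h^{-n}\sum_kg_k\int_\Omega g_k\rho\dd x
\]
is symmetric and is a contraction on every $L^r$. For $r<\infty$ it converges to the identity on
$C_c(\Omega)$, hence strongly on $L^r$, hence uniformly on compact sets. The derivative of
$F\circ\Pi_h$ is $\Pi_hF'(\Pi_h\rho)$. By the continuity of $F$ and $F'$, the functionals
$F\circ\Pi_h$ converge to $F$ in the stated sense. Each of them is a $C^1$ function of finitely many
moments $\int g_k\rho$, and these range over a compact subset of $\R^m$ for $\rho\in\DD$. On that
subset we approximate the function and its gradient by a function in $C_c^\infty(\R^m)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
\emph{Step 1: a reference trajectory.} Choose a path in $Z$ from $\Psi^0$ to $\Psi^1$, and $\gamma>0$
such that $E<c-3\gamma$ on it. Choose $R$ with $\|\Psi\|_\HH\le R$ on $Z$. We apply
Lemma~\ref{lem:approx} to the compact set $\DD=\{\rho_\Psi:\Psi\in\MM,\ \|\Psi\|_\HH\le R+1\}$. After
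discarding finitely many terms, we have on $\DD$
\[
 |F_l-F|\le\gamma,\qquad\|F_l'-F'\|_p\le\delta/4\qquad\text{for all }l\ge1 .
\]
Let $E_1$ be the energy associated with $F_1$. The path lies in $\{E_1<c-2\gamma\}$.
Theorem~\ref{thm:regular} gives $T_0$ and, for each $T\ge T_0$, a control $w$ and a trajectory $\Phi$
of the model $F_1$ such that
\[
 \Phi(0)=\Psi^0,\qquad\|w(t)\|_p\le\delta/2,\qquad E_1(\Phi(t))<c-2\gamma,\qquad
 \|\Phi(T)-\Psi^1\|_\HH<\eps/2 .
\]
Fix $T$. We approximate $w$ in $L^1(0,T;\CC)$ by continuous, piecewise affine functions of time with
values in $C_c^\infty(\R^n)$ and with the same bound. By Lemma~\ref{lem:wp} we may thus assume that
$w\in\UU(T,\delta/2)$. As long as $\Phi(t)$ lies in the closure of $Z$, we have
$E(\Phi(t))<c-\gamma$. By continuity, $\Phi$ never leaves $Z$.

\emph{Step 2: stability.} Let $G=F_l-F_m$, and let $\zeta=\sup_\DD(|G|+\|G'\|_p)$, which tends to zero
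as $l,m\to\infty$. Let $\Psi^{l,m}$ be the solution for the regular functional $F_1+G$, with control
$w$ and initial state $\Psi^0$. We claim that
\begin{equation}\label{eq:stab}
 \sup_{0\le t\le T}\|\Psi^{l,m}(t)-\Phi(t)\|_\HH\longrightarrow0\qquad\text{as }l,m\to\infty .
\end{equation}
Put $\Xi=\Psi^{l,m}-\Phi$, and consider the maximal initial interval on which $\|\Xi\|_\HH\le1$. There
the density of $\Psi^{l,m}$ lies in $\DD$. As $F_1'$ is Lipschitz and all potentials are real,
\[
 \frac{\mathrm d}{\mathrm dt}\|\Xi\|^2\le C\|\Xi\|^2+C\zeta\|\Phi\|_{2q}\|\Xi\|_{2q}
 \le C\|\Xi\|^2+C\zeta ,
\]
with $C$ independent of $l$ and $m$. Hence $\|\Xi\|\le C\sqrt\zeta$. We subtract the energy balances
\eqref{eq:balance} of the two models and use \eqref{eq:Ilip}. For $\zeta\le1$ this gives
$|E_1(\Psi^{l,m})-E_1(\Phi)|\le C\sqrt\zeta$, and therefore
$\bigl|\|\nabla\Psi^{l,m}\|^2-\|\nabla\Phi\|^2\bigr|\le C\sqrt\zeta$. In the identity
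\[
 \|\nabla\Xi\|^2=\|\nabla\Psi^{l,m}\|^2-\|\nabla\Phi\|^2-2\Re\scal{\nabla\Phi}{\nabla\Xi},
\]
the last term also tends to zero uniformly in time. The reason is that $\Phi([0,T])$ is compact in
$\HH$, while $\Xi$ is bounded in $\HH$ and tends to zero in $L^2$. So for large $l,m$ the interval is
all of $[0,T]$, and \eqref{eq:stab} holds.

\emph{Step 3: passage to the limit.} Choose $\eps'<\min\{1,\eps/2\}$ such that $E\le c-\gamma/2$ within
distance $\eps'$ of $\Phi([0,T])$. Fix $m$ such that the supremum in \eqref{eq:stab} is at most $\eps'$
for all $l\ge m$. The sequence $(\Psi^{l,m})_l$ is bounded in
$L^\infty(0,T;\HH)\cap W^{1,\infty}(0,T;\HH^*)$. By the Arzel\`a-Ascoli theorem, a subsequence converges
to some $\Psi$ in $C([0,T];L^{2q})$, and weakly in $\HH$ at each time. Thus
$\|\Psi(t)-\Phi(t)\|_\HH\le\eps'$ for all $t$, which gives both inequalities of the theorem.

Along the subsequence, $F_l'(\rho_{\Psi^{l,m}})$ converges to $F'(\rho_\Psi)$ in $C([0,T];L^p)$.
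Hence $\Psi$ solves \eqref{eq:KS} for the functional $F$, with the control
\[
 v=w+F_1'(\rho_\Psi)-F_m'(\rho_\Psi),\qquad\|v(t)\|_p\le\delta .
\]
The last two terms are finite sums of smooth profiles. Their coefficients are smooth functions of
moments $\int g_k\rho_\Psi$. These moments are Lipschitz in time, because by \eqref{eq:balance} the
moments of $\Psi^{l,m}$ are Lipschitz uniformly in $l$. Therefore $v\in\UU(T,\delta)$.
\end{proof}

\section{Control by a single weak charge}\label{sec:charge}

For the Hartree model, the control can be generated by a charge distribution of small total
variation. Fast switching then concentrates this distribution in one point.

Let $n=3$ and $k_a(x)=|x-a|^{-1}$. Hardy's inequality gives
\begin{equation}\label{eq:hardy}
 \|k_a\Psi\|\le2\|\nabla\Psi\|,\qquad\|(k_0*\sigma)\Psi\|\le2\|\sigma\|_1\|\nabla\Psi\| .
\end{equation}
It follows that $-\nabla^2+V_0\pm\delta k_a$ has form domain $H^1_0$, and that
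$\Psi\mapsto V_H(\rho_\Psi)\Psi$ is locally Lipschitz on $\HH$. Together with the conservation of
energy between switching times, this gives a unique solution in $C([0,T];\HH)$ for each control in
Theorem~\ref{thm:charge}.

\begin{proof}[\bf Proof of Theorem \ref{thm:charge}]
\emph{Step 1: a distributed charge.} Let $\vartheta_h\ge0$ be an even mollifier supported in a ball of
radius $h$. The functional $F_h(\rho)=\frac12\int\rho\,(k_0*\vartheta_h*\rho)\dd x$ is regular. By
\eqref{eq:hardy}, $0\le F_h(\rho_\Psi)\le C\|\nabla\Psi\|$ on $\MM$, uniformly in $h$. Let $E_h$ be the
associated energy. There are $c$ and $R$, independent of $h$, such that $\{E_h<c\}$ contains a fixed
path from $\Psi^0$ to $\Psi^1$ and lies in the ball $\|\Psi\|_\HH\le R$. The densities of the states in
this ball form a compact subset of $L^1(\R^3)$. We fix $h$ so small that, for all of them,
$\vartheta_h*\rho$ is supported in $\Omega'$ and $\|\vartheta_h*\rho-\rho\|_1\le\delta/2$.

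Let $\chi\in C_c^\infty(\Omega')$ equal $1$ on $\Omega$. For every large $T$,
Theorem~\ref{thm:regular} gives a trajectory $\Phi$ of the model $F_h$ from $\Psi^0$ to the
$\eps/2$-neighbourhood of $\Psi^1$. We take its control $w$ so small in $\CC$ that
$\|\nabla^2(\chi w(t))\|_1\le2\pi\delta$. Then $\Phi$ solves the Hartree equation with the control
\[
 v(t)=k_0*\sigma(t),\qquad
 \sigma=\vartheta_h*\rho_\Phi-\rho_\Phi-\frac1{4\pi}\nabla^2(\chi w),\qquad\|\sigma(t)\|_1\le\delta ,
\]
and $\sigma(t)$ is supported in $\Omega'$.

\emph{Step 2: fast switching.} The function $v$ is piecewise continuous with values in the closed convex
hull of $\Sigma=\{\pm\delta k_a:a\in\Omega'\}$ in $L^2(\Omega)$. Approximate it by step functions with
values in the convex hull. Replace each convex combination by rapid periodic switching among its
terms, with time fractions equal to the weights. This yields piecewise constant $v_l$, with values in
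$\Sigma$, that converge weakly to $v$ in $L^2(0,T;L^2(\Omega))$.

Let $\Psi_l$ be the corresponding solutions, and put $\Xi_l=\Psi_l-\Phi$ and $f_l=(v_l-v)\Phi$. Then
\[
 i\partial_t\Xi_l=\bigl(-\nabla^2+V_0+V_H(\rho_{\Psi_l})+v_l\bigr)\Xi_l
 +V_H(\rho_{\Psi_l}-\rho_\Phi)\Phi+f_l .
\]
By \eqref{eq:hardy}, there is $C$ independent of $l$ such that
\begin{equation}\label{eq:gron}
 \|\Xi_l(t)\|^2\le C\int_0^t\|\Xi_l\|^2\dd s+2\Bigl|\int_0^t\scal{\Xi_l}{f_l}\dd s\Bigr| .
\end{equation}
The map $(a,\Psi)\mapsto k_a\Psi$ is continuous from $\overline{\Omega'}\times\HH$ to $L^2$, by
\eqref{eq:hardy} and the density of $C_c^\infty$. So all values $f_l(s)$ lie in one compact subset of
$L^2$. Testing against bounded functions shows that $f_l$ converges weakly to $0$ in $L^2(0,T;L^2)$.

By \eqref{eq:hardy} again, the scalar product of a component of $\Xi_l$ with a fixed eigenfunction of
$-\nabla^2+V_0$ is Lipschitz in time, uniformly in $l$. Along a subsequence, $\Xi_l(s)$ therefore
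converges weakly in $L^2$ to some $\Xi(s)$, for every $s$. By compactness,
$\scal{\Xi_l(s)-\Xi(s)}{f_l(s)}$ tends to zero for every $s$. By weak convergence,
$\int_0^t\scal{\Xi}{f_l}\dd s$ tends to zero as well. Thus the last term in \eqref{eq:gron} is uniformly
bounded and tends to zero for every $t$. Gronwall's inequality shows that $\|\Xi_l(T)\|$ tends to zero
along the subsequence, which completes the proof.
\end{proof}

\section{Conclusion}

On a bounded domain, the nonlinearity of the adiabatic LDA creates no amplitude threshold for control
by distributed potentials measured in $L^p$, for the exponents of Lemma~\ref{lem:LDA}. Given enough
time, arbitrarily weak potentials approximate every state, and the energy barrier between two states
is the same for weak and for strong controls. In particular, such an amplitude constraint does not
limit the charge transfer attainable in the long run. These statements concern the Kohn-Sham model
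itself and do not measure its accuracy for the many-electron system.

Several questions are left open. The compactness argument gives no bound on the control time or on the
number of profiles. It does not show that the $H^1$ cost of \cite{SCB18} can be made small, or that one
fixed profile suffices. The freedom to shape the potential enters in three places: to lower the energy
in Lemma~\ref{lem:cool}, to control the dynamics near frozen states in Lemma~\ref{lem:frozen}, and to
absorb the regularization error. An extension to dipole controls would have to replace these three
steps.

\appendix
\section{Derivation of the energy balance}\label{app}

We prove Lemma~\ref{lem:wp}. Let $H_0=-\nabla^2+V_0$. The group $e^{-iH_0t}$ is isometric on $\HH$ for
an equivalent norm, and $\Psi\mapsto(V_{Hxc}(\rho_\Psi)+v(t))\Psi$ is locally Lipschitz on $\HH$. So the
Duhamel equation has a unique local solution that is continuous in $\HH$. All orbitals solve the same
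linear equation with the real potential $U=V_{Hxc}(\rho)+v$, and hence they remain orthonormal. It
follows that $U$ is bounded in $\CC$. Gronwall's inequality then gives global existence and continuous
dependence. For two solutions with the same control,
\[
 \frac{\mathrm d}{\mathrm dt}\|\Psi-\Phi\|^2
 \le2\sqrt N\,\|V_{Hxc}(\rho_\Psi)-V_{Hxc}(\rho_\Phi)\|_\infty\|\Psi-\Phi\|\le C\|\Psi-\Phi\|^2 ,
\]
and the same holds backward in time. This proves the $L^2$ estimate, and uniqueness in the class of
Section~\ref{sec:model}.

For $g\in\CC$, the equation gives
\[
 \frac{\mathrm d}{\mathrm dt}\int_\Omega g\rho\dd x=2\Re\scal{g\Psi}{\partial_t\Psi}
 =2\Im\scal{\nabla(g\Psi)}{\nabla\Psi}=I(\Psi,g).
\]
Thus $\rho$ is continuously differentiable with values in $\CC^*$. We write
\[
 F(\rho(t+h))-F(\rho(t))=\int_0^1\!\!\int_\Omega
 V_{Hxc}\bigl((1-\theta)\rho(t)+\theta\rho(t+h)\bigr)\,\bigl(\rho(t+h)-\rho(t)\bigr)\dd x\dd\theta
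\]
and divide by $h$. This yields $\frac{\mathrm d}{\mathrm dt}F(\rho)=I(\Psi,V_{Hxc}(\rho))$. Finally,
$e^{iH_0t}\Psi(t)$ is piecewise $C^1$ in $\HH$, with derivative $-ie^{iH_0t}U\Psi$. Since the group
preserves the quadratic form of $H_0$,
\[
 \frac{\mathrm d}{\mathrm dt}\scal{H_0\Psi}{\Psi}=2\Re\scal{H_0\Psi}{-iU\Psi}=-I(\Psi,U).
\]
The sum of the last two derivatives is $-I(\Psi,v)$, which proves \eqref{eq:balance}.

\end{document}
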